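# Arbitrary trends in the analytical critical clearing time under the variation of a single load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts, Champneys, Bell and di Bernardo proposed an analytic critical clearing time (CCT), based on the closest unstable equilibrium point (UEP), to show how transient stability changes with a load. We ask which curves such a study can produce in lossless networks with fixed pre-fault rotor angles. Every positive continuous function of one shunt susceptance, on a compact interval, is uniformly approximated by the energy margin of some network. It is also approximated by the analytic CCT of a fault whose true CCT is constant. These networks may be large, and the faulted machine is connected only to the infinite bus. We then bound the complexity of the curve for $n$ machines. The closest UEP can jump, and the margin can peak, $2^{\Omega(\sqrt n)}$ times when all pre-fault angle differences are below $33^\circ$, and $2^{\Omega(n)}$ times when they may approach $90^\circ$. Under a boundedness and non-degeneracy condition, the worst-case number of monotone pieces of the margin is $2^{\Theta(n)}$.

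## I. Introduction

The critical clearing time is the longest time for which a fault can persist without a loss of synchronism. In design work, its dependence on a parameter often matters more than its value. A planner who is sizing reactive compensation, for example, needs to know in which direction stability improves. Direct methods [2], [3] suit this task because they replace the post-fault simulation by a single number, the energy margin.

Roberts *et al.* [1] converted the margin at the closest UEP into a closed-form CCT, denoted $\tau_{\mathrm A}$. They compared it with the energy-based estimate $\tau_{\mathrm H}$ and the true CCT $\tau$ while varying one load in a two-machine infinite-bus network. The closest UEP jumped between branches of equilibria, and $\tau_{\mathrm A}$ had an interior maximum in the load susceptance. Its slope had the wrong sign on one sub-interval, but otherwise it followed the trend of $\tau$. They suggested optimising such metrics over network parameters.

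Little is known about the global shape of these curves. Robustness of the closest UEP to changes in the network is treated in [2], [3], and methods for locating UEPs are given in [4], [5]. Berggren and Andersson [6] found that UEPs can disappear under heavy loading. Owusu-Mireku and Chiang [7] showed numerically that the closest UEP of a three-machine system can switch along a P–V curve. Other work concerns whether CCT estimates are conservative [8], [9]. We know of no result that says which curves are possible, or how often the closest UEP can switch.

This paper addresses both questions for lossless networks, where the energy function is exact. We prove that the margin can approximate any positive continuous function of a single shunt susceptance. We also prove that it can have exponentially many peaks in the number of machines, with a matching upper bound under a regularity condition. Exponential counts of equilibria are classical [10], but they do not imply this. We need exponentially many equilibria each to become the *closest* one as a single coupling varies.

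Two ideas are borrowed from other subjects. A sinusoidal coupling in parallel with a linear spring is the bistable element of a superconducting ring with a Josephson junction [11]. Binary weights are a familiar way to force exponentially many breakpoints in parametric optimisation; see [12].

Section II sets out the model and two lemmas on the energy margin. Section III constructs networks with a prescribed trend. Section IV counts peaks and jumps, and Section V discusses the scope of the results.

## II. Energy functions under load variation

### A. Model description

We use the undamped swing equations for machines $1,\dots,n$ and an infinite bus $0$. The internal voltages have unit magnitude and the transfer conductances are zero. The reduced network has couplings $\bar P_{ik}\ge0$, and is connected. Its pre-fault angle differences $\theta_{ik}=\delta^s_i-\delta^s_k$ satisfy $|\theta_{ik}|<\pi/2$ for all pairs.

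Put $x=\delta-\delta^s$, with $x_0=0$. Then $M_i\ddot x_i=-\partial V/\partial x_i$, where

$$
V(x)=\sum_{i<k}\bar P_{ik}\,\phi_{\theta_{ik}}(x_i-x_k),\qquad
\phi_\theta(z)=\cos\theta\,(1-\cos z)+\sin\theta\,(\sin z-z). \tag{1}
$$

The origin is a non-degenerate minimum of $V$. An *equilibrium* is a critical point of $V$ in $\mathbb R^n$. It is of *type 1* if its Hessian is non-singular and has exactly one negative eigenvalue.

One passive load bus is joined to each node $i$ by a susceptance $w_i\ge0$. It carries a shunt susceptance $B<W=\sum_iw_i$, which ranges over a compact interval $I$. Kron reduction gives

$$
\bar P_{ik}=\bar P^0_{ik}+\kappa\,\frac{w_iw_k}{W},\qquad \kappa=\frac{W}{W-B}, \tag{2}
$$

where the $\bar P^0_{ik}\ge0$ are fixed. The variable $\kappa$ is positive and increases with $B$.

As in [1], the pre-fault angles are held fixed and the mechanical powers are obtained from the power flow. A local resistive load at a machine raises its mechanical power without changing $V$, so every machine may be taken to be a generator.

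### B. Fault analysis

Let $\Omega_h$ be the component of $\{V<h\}$ that contains the origin. The *energy margin* is

$$
\Delta\mathcal H=\sup\{h>0:\ \Omega_h\text{ is bounded and contains no equilibrium other than }0\}. \tag{3}
$$

We call $\Omega_{\Delta\mathcal H}$ the *well*, and an equilibrium on its boundary a *closest UEP*. This is the level-set description of the closest UEP method [2], [3]. We take it as the definition because it remains meaningful at fold points. The well contains no non-zero equilibrium, and $V\ge0$ in it.

We consider faults after which the original network is restored. The true CCT $\tau$ is the first-swing limit of [1]. The estimate $\tau_{\mathrm H}$ is the first time at which the post-fault energy, evaluated along the fault trajectory, reaches $\Delta\mathcal H$.

Let $u_{ik}$ be the initial relative accelerations during the fault. When the fault leaves the local loads unchanged, the analytic CCT $\tau_{\mathrm A}$ of [1] is the smallest positive root of

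$$
\sum_{i<k}(\bar P_{ik}-\bar P^{\mathrm{on}}_{ik})\left(\tfrac18u_{ik}^2t^4+\tfrac12u_{ik}\theta_{ik}t^2\right)=\Delta\mathcal H. \tag{4}
$$

### C. Locating the energy margin

The following lemmas apply to any smooth $V$ that has a non-degenerate local minimum $V(0)=0$.

**Lemma 1.**

(a) *Let $D$ be a compact neighbourhood of $0$. If $V\ge h$ on $\partial D$ and at every non-zero equilibrium in $D$, then $\Delta\mathcal H\ge h$.*

(b) *If $V\le h$ on a path from $0$ to another equilibrium, then $\Delta\mathcal H\le h$.*

*Proof.* In (a) we may assume $h>0$. Then $\Omega_h$ lies in $D$ and contains no non-zero equilibrium. In (b), $\Omega_{h'}$ contains the path for every $h'>h$. ∎

Now take linear coordinates $(\xi,y)$, with $\xi$ scalar. Let $D=[\xi_-,\xi_+]\times Y$ be a compact convex polytope with $0$ in its interior. We say that $V$ has a *ridge* of height $E>0$ on $D$ if the following hold.

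- **(R1)** $V\ge E$ on $\partial D$, with equality exactly at finitely many *ridge points*. These lie in the relative interior of the face $\xi=\xi_+$, and the Hessian in $y$ is positive definite at each of them.
- **(R2)** Every equilibrium in $D$, other than $0$ and the ridge points, has $V>E$.
- **(R3)** Every ridge point that is an equilibrium is of type 1.

**Lemma 2.** *Suppose that $V$ has a ridge, and let $Z$ be the set of ridge points that are equilibria. Let $\tilde V$ be smooth and sufficiently $C^2$-close to $V$ near $D$, with $\tilde V(0)=0$ and $\nabla\tilde V(0)=0$.*

(a) *If $Z$ is empty, the margin of $\tilde V$ is at least $E+c$, where $c>0$ does not depend on $\tilde V$.*

(b) *Otherwise each $z\in Z$ continues to an equilibrium $\tilde z$ of $\tilde V$, and the margin is $h=\min_{z\in Z}\tilde V(\tilde z)$. The closest UEPs are exactly the $\tilde z$ that attain this minimum, and the well lies in a small neighbourhood of $D$.*

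*Proof.* Near a ridge point outside $Z$ we have $\partial_\xi V\ne0$. Use a bump function of $y$ to move the face there slightly in the direction of increasing $V$. The face crosses no equilibrium, and on the new boundary $V>E$ except at $Z$.

The equilibria of $\tilde V$ lie near those of $V$, and exactly one lies near each non-degenerate equilibrium of $V$. Part (a) follows by compactness and Lemma 1(a).

For (b), choose a small fixed ball in $y$ about each $z\in Z$ on which the Hessian in $y$ is positive definite. Move the face again so that, over this ball, $\xi$ equals the $\xi$-coordinate of $\tilde z$. The size of this move tends to zero as $\tilde V\to V$. Call the resulting domain $\tilde D$.

On this part of the face, convexity gives $\tilde V\ge\tilde V(\tilde z)$. On the rest of $\partial\tilde D$, and at all other non-zero equilibria in $\tilde D$, $\tilde V$ exceeds $E$ by a fixed amount. Since $h\to E$, Lemma 1(a) shows that the margin is at least $h$. Moreover $\Omega_h\subset\tilde D$, and only a minimising $\tilde z$ can be an equilibrium on $\partial\Omega_h$.

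At a minimising $\tilde z$, the eigenvector with negative eigenvalue is transverse to the face. Hence a short segment from $\tilde z$ enters $\tilde D$ with $\tilde V<h$. Gradient descent from its end cannot reach $\partial\tilde D$. It therefore converges to $0$, the only equilibrium in $\tilde D$ below level $h$. Thus $\tilde z\in\partial\Omega_h$, and Lemma 1(b) completes the proof. ∎

## III. An arbitrary stability trend

### A. Network formulation

The first construction needs no power transfers, and the load has almost no effect on the reduced network.

**Theorem 1.** *Let $I$ be a compact interval, let $F:I\to(0,\infty)$ be continuous and let $\eta>0$. There is a network (1)–(2), with all $\theta_{ik}=0$, such that*

$$
|\Delta\mathcal H(B)-F(B)|\le\eta\qquad\text{for all }B\in I .
$$

*No coupling of this network varies by more than $\eta$ over $I$.*

The network is assembled from small subnetworks, which we call *gates*. Each gate has a non-zero equilibrium only in a narrow window of loads, and the energy of that equilibrium can be chosen freely. We first allow ideal linear springs, and then replace them by lines.

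*Proof.* Fix $W>\max(0,\max I)$, and regard $F$ as a function of $\kappa$ on a compact interval $J\subset(0,\infty)$. Choose $\rho>0$ so that $|F(\kappa)-F(\kappa')|<\eta/2$ whenever $|\kappa-\kappa'|\le3\rho$. Choose $\kappa_1,\dots,\kappa_N\in J$ so that every point of $J$ is within $\rho$ of one of them.

*Step 1: the gates.* Let $\sigma=\max_{p>0}(-\sin p)/p$. The maximum is attained at a single point $p_*\in(\pi,2\pi)$. Put

$$
U(p)=\tfrac12\sigma p^2+1-\cos p .
$$

Then $U'\ge0$ on $[0,\infty)$, and the only real zeros of $U'$ are $0$ and $\pm p_*$. Also

$$
U'(p_*+z)=Az^2+O(z^3),\qquad A=-\tfrac12\sin p_*>0 .
$$

Define $\chi>0$ by $\chi\sin p_*=-\frac12\sin(p_*/2)$.

Gate $j$ has its own four machines, with angles $r_1,p_1,r_2,p_2$. For small $\varepsilon>0$, its energy is

$$
\begin{aligned}
G_j={}&\sum_{i=1}^2\left[\sigma r_i^2+\sigma(p_i-r_i)^2+1-\cos p_i\right]+\tfrac12\varepsilon^2(p_1-p_2)^2\\
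&+\varepsilon^3\big[(\kappa-\kappa_j+2\rho)(1-\cos p_1)+\kappa(1-\cos r_2)+\chi(\kappa_j+2\rho)(1-\cos p_2)\big].
\end{aligned}
$$

Each summand in the first line equals $U(p_i)+2\sigma(r_i-p_i/2)^2$. Give the gate the weight $f_j=F(\kappa_j)/(2U(p_*))$.

The terms proportional to $\kappa$ are supplied by the load bus. Join it to the machines $p_1$ and $r_2$ of gate $j$ with susceptances $\varepsilon^3f_j$, and choose $w_0$ so that the total is $W$. By (2), the energy is

$$
V_\infty=\sum_jf_jG_j+R,
$$

where $R$ is a sum of terms $1-\cos(x_i-x_k)$ with coefficients $O(\varepsilon^6)$. For small $\varepsilon$, all fixed couplings are non-negative. Each coupling varies by $O(\varepsilon^3)$ over $J$. All estimates below are uniform in $\kappa\in J$.

*Step 2: the equilibria.* The spring energy is uniformly positive definite and the remaining forces are bounded. Hence the equilibria lie in a fixed bounded set. In gate $j$, the equations for $r_i$ read $r_i=p_i/2+O(\varepsilon^3)$. Adding half of the $r_i$ equation to the $p_i$ equation gives

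$$
\begin{aligned}
U'(p_1)+\varepsilon^2(p_1-p_2)+\varepsilon^3(\kappa-\kappa_j+2\rho)\sin p_1&=O(\varepsilon^6),\\
U'(p_2)+\varepsilon^2(p_2-p_1)+\varepsilon^3\left[\tfrac{\kappa}{2}\sin r_2+\chi(\kappa_j+2\rho)\sin p_2\right]&=O(\varepsilon^6).
\end{aligned} \tag{5}
$$

Along any convergent sequence of equilibria with $\varepsilon\to0$, each $p_i$ tends to $0$ or $\pm p_*$.

The two limits in a gate must agree. If they do not, then since $V_\infty$ is even we may assume that one $p_i$ tends to $p_*$ while the other limit is non-positive. In the equation for that $p_i$, the first term is non-negative and the second is at least $\varepsilon^2(p_*-o(1))$. All other terms are $O(\varepsilon^3)$, which is a contradiction.

Each gate is therefore either close to $0$ or *flipped*, meaning close to $\pm(p_*/2,p_*,p_*/2,p_*)$. If no gate is flipped, the equilibrium is the origin, because the origin is non-degenerate at $\varepsilon=0$.

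Consider a flipped gate, with the positive sign. Adding the equations (5) shows that $p_i=p_*+\varepsilon^{3/2}\zeta_i$ with $\zeta_i$ bounded. After division by $\varepsilon^3$, the equations (5) tend to

$$
A\zeta_1^2=|\sin p_*|\,(\kappa-\kappa_j+2\rho),\qquad
A\zeta_2^2=\tfrac12\sin(p_*/2)\,(\kappa_j+2\rho-\kappa). \tag{6}
$$

For small $\varepsilon$, gate $j$ can therefore be flipped only when $|\kappa-\kappa_j|<3\rho$. It then contributes $F(\kappa_j)+o(1)$ to the energy, whereas an unflipped gate contributes $o(1)$.

Conversely, let $|\kappa-\kappa_j|\le\rho$. Take as unknowns $\zeta_1,\zeta_2,r_1,r_2$ and the angles of the other gates. The rescaled equations converge in $C^1$ on bounded sets. Their limit has a non-degenerate solution, given by the positive roots of (6), $r_1=r_2=p_*/2$, and all other gates at $0$. The implicit function theorem gives a non-degenerate equilibrium $z(\kappa)$ of $V_\infty$. Since $U$ increases on $[0,p_*]$, the energy on the segment from $0$ to $z(\kappa)$ is at most $F(\kappa_j)+o(1)$.

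We may thus fix $\varepsilon$ so that the couplings vary by at most $\eta$ and, for every $\kappa\in J$:

(i) every non-zero equilibrium has energy greater than $F(\kappa)-\eta$;

(ii) some non-degenerate equilibrium $z\ne0$ is joined to $0$ by a segment on which $V_\infty<F(\kappa)+\eta$.

The equilibria in (ii) form finitely many compact continuous families.

*Step 3: removal of the springs.* Replace each spring of energy $kz^2/2$ by a chain of $L$ lines of coupling $kL$, with a machine at each intermediate node. Let $D$ be the set on which every line in every chain has angle at most $\pi/2$ in modulus. The chains connect every machine to the infinite bus, so $D$ is compact. All line energies are non-negative, so $V>\max F$ on $\partial D$ for large $L$.

At an equilibrium in $D$, the lines of a chain have equal sines and hence equal angles. Such an equilibrium corresponds to a critical point of the function $V_L$ obtained from $V_\infty$ by the substitution

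$$
\tfrac12kz^2\ \longmapsto\ kL^2\big(1-\cos(z/L)\big).
$$

In $D$ the new term is at least $kz^2/4$. Thus the critical points in question with energy at most $\max F$ lie in a compact set that is independent of $L$.

On compact sets $V_L\to V_\infty$ in $C^2$, and the origin is non-degenerate. For large $L$, therefore, (i) holds for the equilibria in $D$, and (ii) persists. Lemma 1 gives $F-\eta\le\Delta\mathcal H\le F+\eta$. ∎

### B. Clearing times

The margin does not depend on the fault, so the curve in Theorem 1 enters (4) for every fault after which the network is restored. To compare it with the true CCT, we choose a fault for which $\tau$ is known exactly.

Add a *test machine* of inertia $M$, joined only to the infinite bus by a line of coupling $\bar P$ and angle $\theta=\pi/6$. The *test fault* is a short circuit at its terminal, which sets this coupling to zero until the fault is cleared.

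**Corollary 1.** *Let $T,\eta>0$, and let $f:I\to(0,T)$ be continuous. There is a network for which the test fault satisfies*

$$
\tau(B)=T,\qquad|\tau_{\mathrm H}(B)-f(B)|\le\eta\qquad\text{for all }B\in I .
$$

*If $f<0.9\,T$, the same statement holds with $\tau_{\mathrm A}$ in place of $\tau_{\mathrm H}$.*

*Proof.* The test machine alone has margin $\gamma_0=\bar P(\sqrt3-\pi/3)$. The total potential is a sum of two functions of separate variables, each non-negative on its own well. By (3), the total margin is the smaller of the two margins.

Only the test machine moves. During the fault its displacement is $x(t)=\bar Pt^2/(4M)$. The post-fault energy along this trajectory, and the left side of (4), are respectively

$$
e_{\mathrm H}(t)=\bar P\big[\cos\theta-\cos(\theta+x(t))\big],\qquad
e_{\mathrm A}(t)=\bar P\big[\theta x(t)+\tfrac12x(t)^2\big].
$$

By the equal-area criterion, $\tau$ is the first root of $e_{\mathrm H}=\gamma_0$. It is independent of $B$, and $x(\tau)<0.87$. Choose $M$ so that $\tau=T$.

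Both energies increase strictly on $[0,T]$. Since $x(0.9T)<0.71$, we also have $e_{\mathrm A}(0.9T)<0.63\bar P<\gamma_0$. Apply Theorem 1, with a sufficiently small tolerance, to $F=e_{\mathrm H}\circ f$ or to $F=e_{\mathrm A}\circ f$. ∎

Since $e_{\mathrm A}\ge e_{\mathrm H}$, these examples satisfy $\tau_{\mathrm A}\le\tau_{\mathrm H}\le\tau$. Both estimates are valid lower bounds at every load, yet their trends carry no information about $\tau$.

## IV. Parametric analysis for a given number of machines

### A. Results

Theorem 1 uses a separate gate for each feature of the target curve. We now show that a network can have far more features than machines.

A function has *$N$ peaks* if there are $B_0<\dots<B_{2N}$ such that its value at each odd-numbered point exceeds its values at both neighbouring points. The closest UEP makes *$N$ jumps* if it is unique at some points $B_0<\dots<B_N$ and cannot be chosen continuously on any of the intervals $[B_{i-1},B_i]$.

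A network is *regular* on $I$ if, for all but finitely many $B\in I$, its well lies in the cube $|x_i|\le2\pi$ and it has a non-degenerate closest UEP.

**Theorem 2.** *For every $m\ge2$ there are networks of the following kinds, in which $B$ changes only one coupling.*

(a) *The network has $O(m^2)$ machines and all $|\theta_{ik}|<33^\circ$. On a suitable interval, $\Delta\mathcal H$ has $2^{m-1}-1$ peaks and the closest UEP makes $2^{m-1}-1$ jumps.*

(b) *The network has $3m+3$ machines and all $|\theta_{ik}|<90^\circ$. On a suitable interval it is regular, $\Delta\mathcal H$ is continuous with $2^m-1$ peaks, and the closest UEP makes $2^m-1$ jumps.*

If a test machine with large $\gamma_0$ is added, the proof of Corollary 1 shows that $\tau_{\mathrm A}$ and $\tau_{\mathrm H}$ inherit these peaks while $\tau$ is constant.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If an $n$-machine network (1)–(2) is regular on $I$, then $I$ can be divided into at most $C^n$ intervals. On each of them, outside a finite set, $\Delta\mathcal H$ is monotone and equals the energy of one analytic branch of equilibria.*

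Together, Theorems 2(b) and 3 show that the largest number of such intervals needed by a regular network is $2^{\Theta(n)}$.

### B. Construction details

Both networks in Theorem 2 have a main machine, with angle $p$, and $m$ cells. At a particular value of $p$, each cell has two minima of exactly equal energy. This gives $2^m$ ridge points, indexed by $s\in\{\pm1\}^m$. The cells exert a force on the main machine that depends on a weighted sum of the $s_j$. The variable coupling adds a force there but no energy, and so it balances the ridge points one after another.

Write

$$
\psi_c(z)=c(1-\cos z)+\sin z-z,\qquad c>0 .
$$

This is the energy of a line with operating angle $\operatorname{arccot}c$ and coupling $\sqrt{1+c^2}$.

We place the original nodes at operating angle $0$, and obtain terms $\psi_c(x_i-x_k)$ by means of *twins*. A twin of machine $i$ is a machine $i'$ at operating angle $\theta=\operatorname{arccot}c$, tied to $i$ by a line of coupling $1/(\nu^2\cos\theta)$. The required line is run from $i'$ to $k$. Put $x_{i'}=x_i+\nu v$. As $\nu\to0$, the energy of the network converges, in $C^2$ on compact sets, to the intended energy plus $v^2/2$.

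Adding terms $v^2/2$ preserves a ridge, provided that $Y$ is multiplied by a large enough cube. Lemma 2 therefore applies to the actual network for small $\nu$.

The variable line is made by joining the load bus to a twin and to the infinite bus, each with susceptance $w$. Its coupling $w^2/(2w-B)$ increases through all positive values. We may therefore use the coefficient $K>0$ of this line as the parameter.

### C. Moderately loaded networks

*Proof of Theorem 2(a).* Let $\mu>0$ be a small absolute constant, and put

$$
k_j=\frac{\mu}{m}(1+2^{-j}),\qquad L=\lceil10m/\mu\rceil .
$$

Cell $j$ is a chain of $L$ lines, with angles $y_{j1},\dots,y_{jL}$, that starts at the infinite bus. It ends at a machine with angle $q_j=\sum_ly_{jl}$. Take

$$
V=1-\cos p+K\psi_{\pi/2}(p)+\sum_{j=1}^mk_j\Big[1-\cos(p-q_j)+\frac L2\sum_{l=1}^L(1-\cos y_{jl})\Big],
$$

with $0<K\le\mu$. One twin is needed, at angle $\arctan(2/\pi)<33^\circ$, so there are $mL+2$ machines. Note that

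$$
\psi_{\pi/2}(\pi)=0,\qquad\psi_{\pi/2}'(\pi)=-2,\qquad\psi_{\pi/2}(-\pi)=2\pi .
$$

We show that $V$ has a ridge on $D=\{|p|\le\pi,\ |y_{jl}|\le\pi/2\}$, with $\xi=p$. The implied constants below are independent of $m$.

For fixed $q_j$, the chain energy is strictly convex. It is stationary, and least, exactly when all its angles equal $q_j/L$. The remaining equation for the cell is

$$
\sin(p-q)=\tfrac L2\sin(q/L). \tag{7}
$$

In $D$ the right side has modulus at least $|q|/\pi$, so (7) forces $|q|\le\pi$. At $p=0$ the only root is the simple root $q=0$. At $p=\pm\pi$, equation (7) is close to $\sin q=q/2$, and it has three simple roots $0,\pm q_*$. The roots $\pm q_*$ are the global minima of the cell energy, and $\sin q_*>0$.

On fixed neighbourhoods of $p=0,\pm\pi$, these roots continue smoothly and account for all solutions of (7) in $D$. Their derivatives are bounded uniformly in large $L$.

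On the face $p=\pi$, the minimum of $V$ is a number $E=2+O(\mu)$ that does not depend on $K$. It is attained exactly at the points $z^s$ with $q_j=s_jq_*$, and these minima are non-degenerate. On the face $p=-\pi$ we have $V\ge E+2\pi K$. On every other face, $V\ge\min_jk_jL/2-O(\mu)\ge5-O(\mu)$. This proves (R1).

At an equilibrium $\sin p=O(\mu)$, so $p$ is close to $0$ or $\pm\pi$. Substituting any choice of roots of (7) into $V$ gives a function of $p$ equal to $1-\cos p+O(\mu)$ in $C^2$. Near $0$ this function is strictly convex and yields only the origin.

Near $\pm\pi$ it has negative second derivative and a single critical point, which is its maximum. The critical value is at least the value at $\pm\pi$, and hence at least $E$. Equality is possible only when the equilibrium is some $z^s$. This proves (R2). The second derivative is the Schur complement of the Hessian in the cell variables, so (R3) also holds.

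Finally, $\partial_pV(z^s)=-2K+\sin q_*\sum_jk_js_j$. Thus $z^s$ is an equilibrium exactly when

$$
K=K_s:=\tfrac12\sin q_*\sum_jk_js_j .
$$

The numbers $1+2^{-j}$ have distinct subset sums, so the $K_s$ are distinct. Since $K_{-s}=-K_s$, exactly $2^{m-1}$ of them are positive. They are all less than $\mu$.

Apply Lemma 2 at the positive $K_s$ and at the midpoints between consecutive ones. As $\nu\to0$, the margin at $K_s$ tends to $E$, and the closest UEP is unique and tends to $z^s$. At the midpoints, the margin exceeds $E$ by a fixed amount. This gives the peaks.

For each $s$, the maximum described above defines a non-degenerate branch of equilibria over the whole range of $K$. These branches are disjoint and persist for small $\nu$. A continuous family of equilibria that starts on one of them must remain on it. Hence the closest UEP jumps between any two consecutive positive $K_s$. ∎

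### D. Heavily loaded networks

The long chains above prevent a single cell from slipping at low energy. With lines close to $90^\circ$, cells of bounded size are enough.

*Proof of Theorem 2(b).* We choose $d>0$ small depending on $m$, then $\varepsilon>0$ small, and finally $\nu$ small. Put $\lambda=1+d$, define $q_*\in(0,1)$ by $\cos(q_*/2)=1/\lambda$, and set

$$
c_1=\tan\frac\varepsilon2,\qquad c_2=\frac{\varepsilon-\sin\varepsilon}{1-\cos\varepsilon},\qquad
g=\frac{\lambda}{2(c_1-c_2)},\qquad\ell_j=1+\varepsilon2^{-j}.
$$

Then $\psi_{c_2}(\varepsilon)=0$. As $\varepsilon\to0$,

$$
c_1\sim\varepsilon/2,\qquad c_2\sim\varepsilon/3,\qquad g\varepsilon\to3\lambda,\qquad\psi_{c_2}'(\varepsilon)\sim-\varepsilon^2/6 .
$$

Cell $j$ has two machines, with angles $q_j$ and $y_j$. Take

$$
\begin{aligned}
V&=a\varepsilon^{-2}(1-\cos p)+K\psi_{c_2}(p)+\sum_{j=1}^m\ell_j\,b(p,q_j,y_j),\\
b(p,q,y)&=2-\cos y-\cos(q-y)+g\big[\psi_{c_1}(p-q)+\psi_{c_2}(q)\big],
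\end{aligned} \tag{8}
$$

where $a>0$ is defined by

$$
a\varepsilon^{-2}\sin\varepsilon=g\,(1-\cos q_*+2c_1\sin q_*)\sum_j\ell_j . \tag{9}
$$

This requires two twins of $p$ and one twin of each $q_j$, giving $3m+3$ machines. All operating angles lie in $[0,\pi/2)$.

*Step 1: an exact tie.* We have $c_1\sin\varepsilon+\cos\varepsilon=1$ and $\sin\varepsilon-c_1\cos\varepsilon=c_1$. These identities give

$$
\begin{aligned}
b(\varepsilon,q,y)&=2-2\cos\tfrac q2\cos\!\big(y-\tfrac q2\big)-\lambda\sin^2\tfrac q2+\text{const},\\
\partial_pb(\varepsilon,q,y)&=g\,(\cos q-1+c_1\sin q).
\end{aligned}
$$

Let $z^s$ be the point with $p=\varepsilon$ and $(q_j,y_j)=s_j(q_*,q_*/2)$. It is stationary in all the cell variables, and its energy $E_\varepsilon$ is independent of both $s$ and $K$. By (9), it is an equilibrium exactly when

$$
K=K_s:=\frac{gc_1\sin q_*}{|\psi_{c_2}'(\varepsilon)|}\sum_j\ell_j(2+s_j). \tag{10}
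$$

These $2^m$ numbers are positive, distinct and $O(\varepsilon^{-2})$. Let $K$ range from the least of them to the greatest.

*Step 2: the limiting ridge.* Put $p=\varepsilon\xi$, so that $z^s$ lies at $\xi=1$. Then $K\psi_{c_2}(\varepsilon\xi)=O(\varepsilon)$, and

$$
\psi_{c_1}(\varepsilon\xi-q)+\psi_{c_2}(q)=\varepsilon\big(\tfrac56-\xi\big)(1-\cos q)+O(\varepsilon^2).
$$

Both estimates hold in $C^2$ on compact sets. By (9), $a\to a_0=6\lambda m(1-\lambda^{-2})$. Hence, uniformly in $K$, $V$ converges in the same sense to

$$
V_0=\tfrac12a_0\xi^2+\sum_jb_0(\xi,q_j,y_j).
$$

Here, with $\Lambda=\lambda(6\xi-5)$,

$$
b_0=\big(1-\cos\tfrac q2\big)^2+2\cos\tfrac q2\,\big[1-\cos\!\big(y-\tfrac q2\big)\big]-(\Lambda-1)\sin^2\tfrac q2 . \tag{11}
$$

Let $Q=\{|q|\le1,\ |y-q/2|\le1\}$ and $D=[-1,1]\times Q^m$. In $Q$, the stationary points of $b_0$ satisfy

$$
y=q/2,\qquad\sin\tfrac q2\,\big(1-\Lambda\cos\tfrac q2\big)=0 .
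$$

For $\Lambda\le1$ the only solution is $0$, and $b_0\ge0$. For $1<\Lambda\le\lambda$ there are two further solutions, with $\cos(q/2)=1/\Lambda$. They are non-degenerate global minima, with value $-(\Lambda-1)^2/\Lambda$.

On the face $\xi=1$, the minimum of $V_0$ is therefore

$$
E_0=a_0/2-md^2/\lambda=6md+O(md^2)>0,
$$

and it is attained exactly at the $z^s$. On the face $\xi=-1$ we have $V_0\ge a_0/2>E_0$. The sum of the first two terms of (11) is bounded below on $\partial Q$ by a positive absolute constant. Hence $V_0>E_0$ on the remaining faces when $md$ is small. This proves (R1).

Consider an equilibrium in $D$ at which exactly $k$ cells are non-zero. If $k=0$, it is the origin. Otherwise $1<\Lambda\le\lambda$, and the equation for $\xi$ reads

$$
k\,\frac{1-\Lambda^{-2}}{\xi}=m(1-\lambda^{-2}).
$$

In this range, $(1-\Lambda^{-2})/\xi$ has derivative $12+O(d)>0$. Since $k\le m$ and $\xi\le1$, we must have $k=m$ and $\xi=1$. Thus the non-zero equilibria of $V_0$ in $D$ are exactly the $z^s$, which proves (R2).

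At each $z^s$, the Schur complement of the Hessian in the cell variables is $a_0-72m/\lambda<0$. This proves (R3). The origin is a non-degenerate minimum of $V_0$, by (11).

*Step 3: conclusion.* By Lemma 2(b), the margin of (8) is $\min_sh_s(K)$, where $h_s$ is the energy of the equilibrium near $z^s$.

Minimising over the cell variables near $z^s$ gives a strictly concave function of $\xi$ on a fixed neighbourhood of $1$. Its maximum is $h_s(K)$, and its value at $\xi=1$ is $E_\varepsilon$. By (10),

$$
h_s(K)\ge E_\varepsilon,\qquad\text{with equality exactly when }K=K_s .
$$

So at $K_s$ the branch $s$ is strictly the lowest, and the margin is $E_\varepsilon$. Between consecutive values $K_s$, the margin is strictly larger.

For small $\nu$, Lemma 2(b) also applies to the actual network for every $K$, and its branch energies converge uniformly to the $h_s$. The strict inequalities at the $K_s$ and their midpoints persist, which gives $2^m-1$ peaks. The branches lie in disjoint neighbourhoods, which gives $2^m-1$ jumps.

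The margin is a minimum of finitely many continuous functions, so it is continuous. Every closest UEP is non-degenerate. The well lies near $D$, where all displacements are at most $3/2$, so the network is regular. ∎

### E. An upper bound

We use Bézout's inequality in the following form [13, Example 8.3.1]. The degrees of the irreducible components of a complex algebraic set sum to at most the product of the degrees of its defining equations. On an irreducible curve of degree $e$, a polynomial of degree $e'$ either vanishes identically or has at most $ee'$ zeros.

The equilibrium equations are algebraic in sines and cosines, as in [10]. The energy is not, because (1) contains terms linear in $x$. Its second derivative along a branch, however, is algebraic.

*Proof of Theorem 3.* By (2), $V=V^0+\kappa\Phi$, where $V^0$ and $\Phi$ are independent of $\kappa$. In the variables $(\cos x_i,\sin x_i,\kappa)$, the equilibria are defined by $n$ equations of degree at most $3$ and $n$ equations of degree $2$.

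Let $\Gamma$ be the union of those irreducible components on which $\det\nabla^2V$ is not identically zero. By the implicit function theorem these components are curves. Their total degree is at most $6^n$.

Cut the range of $\kappa$ at the zeros of $\det\nabla^2V$ on $\Gamma$. Cut it also at the zeros of each $\sin x_i$, on the components where it is not identically zero. This makes at most $4n6^n$ cuts.

Between cuts, the real non-degenerate equilibria modulo $2\pi$ form at most $6^n$ disjoint analytic branches. Each extends over the whole interval, because the torus is compact and any limit point lies on $\Gamma$ and is non-degenerate. Each coordinate of a branch is either constant or confined between consecutive multiples of $\pi$. Hence at most $18^n$ lifted branches meet the cube $|x_i|\le2\pi$, and each of them stays in it.

The energy $h(\kappa)$ of a branch satisfies

$$
h'=\Phi(x),\qquad h''=-\nabla\Phi^{T}(\nabla^2V)^{-1}\nabla\Phi .
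$$

Thus $h''$ is a polynomial of degree at most $3n+1$ divided by $\det\nabla^2V$, which has degree at most $3n$. By Bézout's inequality and Rolle's theorem, $h'$ either vanishes identically or has at most $(3n+1)6^n+1$ zeros.

A pair of branches lies on an irreducible curve of the doubled system with a common $\kappa$. This curve has degree at most $36^n$. By the same argument, the difference of the two energies either vanishes identically or has at most $(6n+1)36^n+2$ zeros.

Cut at all these isolated zeros. This leaves at most $C^n$ intervals. On each of them every branch energy is monotone, and any two are either identical or strictly ordered.

It remains to show that the margin uses only one of these energy functions on such an interval, apart from the finitely many exceptional parameters. Suppose not. Since the interval is connected, there are non-exceptional sequences $\kappa_l$ and $\kappa_l'$, with a common interior limit $\kappa_0$, whose closest UEPs lie on branches $a$ and $b$ with $h_a<h_b$.

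Take the closure of the well at $\kappa_l$, together with the arc of branch $a$ between $\kappa_l$ and $\kappa_l'$. This set is connected, contains $0$ and lies in the cube, where $\Phi$ is bounded. On it, for large $l$,

$$
V(\,\cdot\,;\kappa_l')\le h_a(\kappa_0)+o(1)<h_b(\kappa_l')=\Delta\mathcal H(\kappa_l').
$$

The well at $\kappa_l'$ then contains the non-zero equilibrium on branch $a$, which contradicts (3). ∎

## V. Discussion

A parametric study based on the closest UEP can return, to any accuracy, any positive continuous curve. This happens without losses, and while $\tau_{\mathrm A}$ and $\tau_{\mathrm H}$ remain conservative. Any general guarantee that these metrics follow the trend of $\tau$ therefore needs further assumptions on the network or the fault. In addition, a continuation of the closest UEP in one parameter may have to visit exponentially many branches, and a search for the best susceptance may meet exponentially many local maxima.

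The two effects have different causes. In Theorem 1, folds create and destroy equilibria inside the well, so very small changes of coupling cause large changes of margin. In Theorem 2(b), the competing saddles all persist and the margin is continuous, but the saddles take turns to be the lowest.

These are worst-case results. The networks are finely tuned, those of Theorem 1 may be large, and the peaks in Theorem 2 are shallow. They do not conflict with the agreement that [1] reports for a small aggregated network. The test fault was separated from the rest of the network so that its true CCT could be computed exactly. For that fault, the controlling UEP method [3] would give the correct constant value.

Two questions remain open. For pre-fault angle differences below $33^\circ$, there is a gap between the lower bound $2^{\Omega(\sqrt n)}$ and the upper bound $C^n$ for regular networks. We also do not know whether a metric based on the controlling UEP, or the true CCT itself, can follow an arbitrary curve under the variation of one load.
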